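\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dentry}{d_{\mathrm{ENTRY}}}
\newcommand{\Atwo}{\mathcal{A}_2}
\newcommand{\Athree}{\mathcal{A}_3}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}\quad}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{On Mean Estimation under Coordinate-level Corruption:\\
A Short Proof of the Optimal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Liu, Park, Rekatsinas and Tzamos on Gaussian
data in the range of an $n\times r$ matrix $A$. It states that, when an
adversary hides or replaces an $\alpha$-fraction of all entries, the
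optimal Mahalanobis error for the mean is $\Theta(\alpha n/m_A)$, where
$m_A$ measures the redundancy of $A$. We give a short proof that
compares whole data sets and never recovers an individual sample. One
counting lemma yields the upper and the lower bound, for missing entries
and replacements at once. The proof needs no transport duality, no
decoding lemma and no result from robust statistics. It gives explicit
constants and a sample size, with the covariance unknown. It also shows
that bounded error is possible up to twice the budgets allowed in the
original analysis, and no further.
\end{abstract}

\section{Introduction}\label{sec:intro}

An adversary who alters single entries of a data set can damage every
sample on a small budget. Guarantees that count damaged samples then say
nothing. \citet{LPRT} showed that linear dependencies among the
coordinates restore robustness, and they determined by how much. This
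paper gives a simpler proof of their result.

\runin{Problem Summary}
The clean samples are $x_i=Az_i$, where $A\in\R^{n\times r}$ is known and
the $z_i$ are independent draws from an unknown non-degenerate Gaussian.
An adversary reads the samples and corrupts up to an $\alpha$-fraction
of their entries. The task is to estimate the mean of $x_i$. Let $m_A$
be the least number of rows whose deletion lowers the rank of $A$ by
one. The main theorem of \citet{LPRT}, made up of their Theorem~4,
Corollary~2 and Theorem~5, says that the optimal error is
$\Theta(\alpha n/m_A)$. The upper bound is stated for $\alpha<m_A/(2n)$
when entries are hidden, and for $\alpha<m_A/(4n)$ when they are
replaced.

\runin{Main Contributions}
First, we prove the theorem from the answer to one question: when can two
clean data sets be corrupted into the same observation? This happens
exactly when they differ in few enough entries (Lemma~\ref{lem:count}).
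The ``if'' direction gives the lower bound, and the ``only if'' direction
gives the upper bound. The type of corruption enters only through a
factor of $1$ or $2$. Table~\ref{tab:compare} lists the steps of the
original argument that this removes.

Second, we show that the shorter argument loses nothing. The lower bound
holds for every sample size. The upper bound is attained by a single
estimator, with an absolute constant on the whole stated range. The same
argument locates the breakdown points, which are $m_A/n$ and $m_A/(2n)$.

The individual tools are classical, and Section~\ref{sec:related} credits
them. Our contribution is the route through them. We treat the
information-theoretic theorem only; the estimator is a search, and we do
not revisit the particular algorithms in Section~4 of \citet{LPRT}.

\begin{table}[t]
\centering\small
\caption{What each proof uses.}\label{tab:compare}
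\medskip
\begin{tabular}{p{0.25\textwidth}p{0.38\textwidth}p{0.27\textwidth}}
\toprule
Step & \citet{LPRT} & This paper\\
\midrule
Power of the adversary
 & Transport distance, Monge--Kantorovich duality and Hoeffding's
   inequality (Theorem~1)
 & A count of entries\\[3pt]
Replacements
 & Separate case, with a unique-decoding lemma (Lemma~5)
 & A factor of $2$ in that count\\[3pt]
Lower bound
 & Appeal to the lower bound for sample-level corruption (Theorem~5)
 & Coupling of two scalars\\[3pt]
Estimator with optimal error
 & Recovery of missing entries, then the known guarantee for the Tukey
   median (Theorem~6)
 & Any Gaussian that explains the observation\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and Motivation}\label{sec:background}

We fix the model and state the two textbook facts that we use.

\runin{Structured Gaussians}
Let $V\neq\{0\}$ be the range of $A$. A \emph{structured Gaussian} is the
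law of $Az$ for a non-degenerate Gaussian $z$. Equivalently, it is
$\cN(\mu,\Sigma)$ with $\mu\in V$ and $\operatorname{range}\Sigma=V$.
Error is measured by $\|y\|_\Sigma=(y^\top\Sigma^+y)^{1/2}$, where
$\Sigma^+$ is the pseudoinverse.

Let $\Phi$ be the standard normal distribution function, and put
$G(s)=\Phi(s)-\Phi(-s)$ for $s\ge0$. This function is increasing and
concave, with $G(0)=0$, $G'(0)=\sqrt{2/\pi}<0.8$, $G(1)>2/3$ and
$G(2)>0.95$. Hence
\begin{equation}\label{eq:G}
G(s)\le0.8\,s,\qquad\text{and}\qquad
s\le1.5\,G(s)\ \text{ whenever }G(s)\le2/3.
\end{equation}

\runin{Coordinate-level Corruption}
A \emph{clean data set} is a tuple $X=(x_1,\dots,x_N)\in V^N$. We write
$\|\cdot\|_0$ for the number of nonzero entries of a vector or a data
set. The adversary $\Athree^\alpha$ sees $X$ and corrupts at most
$b=\lfloor\alpha nN\rfloor$ of its $nN$ entries. Throughout,
\[
\epsilon=\frac{\alpha n}{m_A},\qquad
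\kappa=\begin{cases}
1&\text{if the adversary can only hide entries,}\\
2&\text{if it can replace them.}
\end{cases}
\]
When $\kappa=2$, it does not matter whether hiding is also allowed. The
adversary $\Atwo^\rho$ corrupts at most $\rho N$ entries of each
coordinate, so each of its moves is also a move of $\Athree^\rho$.

\runin{Two Standard Facts}
The first is \emph{maximal coupling} \citep{Lindvall}: the total
variation distance $\dtv(P,Q)=\sup_S|P(S)-Q(S)|$ is the minimum of
$\Pr[x\ne y]$ over all couplings $(x,y)$ of $P$ and $Q$.

The second is the \emph{Vapnik--Chervonenkis (VC) inequality}. Let $X(S)$
be the fraction of the samples of $X$ that lie in $S$. A \emph{slab} is a
set $\{x:a<u^\top x\le a'\}$, where $a=-\infty$ is allowed. There is an
absolute constant $C_0$ such that, if $X$ consists of $N$ independent
draws from a distribution $P$ on $V$, then with probability at least
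$1-\delta$,
\begin{equation}\label{eq:vc}
|X(S)-P(S)|\le C_0\sqrt{\frac{r+\log(1/\delta)}{N}}
\qquad\text{for all slabs }S.
\end{equation}
This is the usual bound for halfspaces, whose VC dimension on $V$ is at
most $r+1$ \citep[Chapters 2--4]{DevroyeLugosi}. It passes to slabs, with
the constant doubled, by subtracting nested halfspaces.

\runin{Motivation}
The budget of $\Athree^\alpha$ belongs to the whole data set. An analysis
that repairs samples one at a time must decide which samples are
repairable, separately for each type of corruption. It must then solve a
second robust estimation problem to handle the rest. Keeping the budget
global avoids both tasks.

\section{Information Theoretic Analysis}\label{sec:analysis}

We state the counting lemma, then the theorem, then two consequences.
The proofs are in Section~\ref{sec:proofs}.

\subsection{Confusable Data Sets}

\begin{definition}
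Two clean data sets are \emph{confusable} if $\Athree^\alpha$ can turn
each of them into the same observation.
\end{definition}

\begin{lemma}\label{lem:count}
\textup{(i)} $m_A=\min\{\|v\|_0:v\in V,\ v\ne0\}$.
\textup{(ii)} Clean data sets $X$ and $Z$ are confusable if and only if
$\|X-Z\|_0\le\kappa b$.
\end{lemma}

Thus every sample in which two clean data sets differ costs at least
$m_A$ entries. It costs exactly $m_A$ if the difference is a multiple of
a sparsest vector of $V$.

\subsection{Information-theoretic Bounds for Structured Gaussians}

Fix a tolerance $\eta>0$. A clean data set $Z$ \emph{fits} a distribution
$Q$ if $|Z(S)-Q(S)|\le\eta$ for every slab $S$.

\begin{definition}[Estimator]\label{def:est}
Find any clean data set $Z$ and structured Gaussian $Q$ such that $Z$
fits $Q$ and $\Athree^\alpha$ can turn $Z$ into the observation. Return
the mean of $Q$. If there is no such pair, return $0$.
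\end{definition}

The estimator does not use $\Sigma$, and $Z$ need not be the true data
set.

\begin{theorem}\label{thm:main}
Let $\alpha>0$, and let $\Athree^\alpha$ corrupt $N$ independent samples
from a structured Gaussian $\cN(\mu,\Sigma)$.
\begin{enumerate}
\item[\textup{(a)}] Fix any $N\ge1$, any $\Sigma$ with range $V$, and any
estimator $\hat\mu$, which may be randomized and may know $\Sigma$. For
some $\mu\in V$ and some strategy of the adversary, with probability at
least $2/5$,
\[
\|\hat\mu-\mu\|_\Sigma\ge\frac14\cdot\frac{\alpha n}{m_A}.
\]
\item[\textup{(b)}] Let $\alpha\le m_A/(2\kappa n)$, $0<\delta<1$ and
$N\ge C(r+\log(1/\delta))/\epsilon^2$, where $C$ is an absolute constant.
With probability at least $1-\delta$ over the clean samples, for every
corruption, every possible output $\hat\mu$ of Definition~\ref{def:est}
with $\eta=\kappa\epsilon/6$ satisfies
\[
\|\hat\mu-\mu\|_\Sigma\le14\kappa\cdot\frac{\alpha n}{m_A}.
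\]
\end{enumerate}
\end{theorem}

For (a), we shift the mean along a sparsest vector of $V$ and couple the
two data sets so that they are usually confusable. For (b), the data set
$Z$ is confusable with the true one, so the two share most of their
samples. Then $Q$ and the true Gaussian nearly agree on every slab, and
two slabs suffice to compare their means.

Part (b) also gives error $O(\rho n/m_A)$ under $\Atwo^\rho$. Taking
$A=I$ gives the rate $\Theta(\alpha n)$ for Gaussians with no structure.

\subsection{Distribution Shift and Breakdown Points}

\citet{LPRT} phrase their upper bound through the distances
\[
\dentry^1(P,Q)=\inf\frac1n\sum_{j=1}^n\Pr[x_j\ne y_j],\qquad
\dentry^\infty(P,Q)=\inf\max_j\Pr[x_j\ne y_j],
\]
where the infima run over couplings $(x,y)$ of $P$ and $Q$, and $j$
indexes coordinates. Theorem~\ref{thm:main} does not need these
distances. We record their Theorem~4 and Corollary~2 so that the original
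form of the result is covered as well.

\begin{corollary}\label{cor:entry}
Let $\dentry$ be either distance. For all distributions $P,Q$ on $V$,
\[
(m_A/n)\,\dtv(P,Q)\le\dentry(P,Q)\le\dtv(P,Q).
\]
If $P=\cN(\mu,\Sigma)$ and $Q=\cN(\hat\mu,\Sigma)$ are structured
Gaussians with $\dentry(P,Q)\le\alpha\le2m_A/(3n)$, then
$\|\hat\mu-\mu\|_\Sigma\le3\alpha n/m_A$.
\end{corollary}

The limit $m_A/(2\kappa n)$ in the original theorem is the budget at
which their analysis allows half of the samples to become unrecoverable.
Our estimator recovers no samples, and it works beyond that point.

\begin{corollary}\label{cor:break}
Fix $A$ and $\alpha$, and let $N\to\infty$. If $\alpha<m_A/(\kappa n)$,
then with probability tending to $1$, the estimator with
$\eta=(1-\kappa\epsilon)/4$ has error bounded by a function of
$\kappa\epsilon$ alone. If $\alpha\ge m_A/(\kappa n)$, then for every
$t>0$ and every estimator, some mean and strategy force error at least
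$t$ with probability at least $1/2-o(1)$.
\end{corollary}

\section{Related Work}\label{sec:related}

The proof draws on three lines of work.

\runin{Coordinate-level Corruption}
The model, the quantity $m_A$ and the rate are due to \citet{LPRT}, and
we know of no later proof of their theorem. The inequality
$\|v\|_0\ge m_A$ appears in their proof of Theorem~4, and our proof of
Corollary~\ref{cor:entry} condenses theirs. \citet{KQS} describe the
assumption on $A$ as one on the distance of a linear code.
Lemma~\ref{lem:count}(ii) is the familiar coding-theory criterion for
two error or erasure balls to meet, which goes back to \citet{Hamming};
we apply it to the whole data set. \citet{HuReingold} study a different
model that combines missing entries with outlying samples.

\runin{Coupling Lower Bounds}
Part (a) is an instance of Le Cam's two-point method, which \citet{CGR}
use for Huber contamination. \citet{PengNeykov} use a truncated
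maximal-coupling adversary for sample-level corruption. Corrupting the
entries on which a coupling disagrees appears in Theorem~1 of
\citet{LPRT}. The closest construction to ours is Claim~2.3 of
\citet{DDKLP}, which couples two Gaussians so that they disagree in one
coordinate only. We use a sparsest vector of $V$ in place of a coordinate
axis.

\runin{Minimum Distance Estimators}
Fitting a model on halfspaces is due to \citet{DonohoLiu}. Searching for
well-behaved data near the observation is a standard identifiability
argument \citep{SCV,KSS}. Our halfspace test adapts the midpoint test in
Theorem~4 of \citet{ZJS} to unequal variances.

One can also assemble an upper bound by decoding each sample and then
invoking \citet{ZJS}. That route needs the decoding argument in addition
to their analysis, which itself rests on \eqref{eq:vc}. As stated, their
results also do not give part (b) on its whole range. Decoding under
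replacements may leave a $2\epsilon$-fraction of wrong samples, which
approaches $1/2$. Their bound for the Tukey median in dimension at least
three requires a fraction below $1/4$. Their projection estimator reaches
$1/2$, but it must be given the error norm, which here depends on
$\Sigma$.

\section{Conclusion}\label{sec:conclusion}

We derived the rate $\Theta(\alpha n/m_A)$ from a description of the
pairs of data sets that a coordinate-level adversary can confuse. A
scalar coupling produces such a pair, and two slabs show that no such
pair can fit Gaussians with much more distant means. The structure is
used only through the sparsest vectors in the range of $A$.

\section{Supplementary Material}\label{sec:proofs}

Sections~\ref{sec:pf-count}--\ref{sec:pf-upper} contain the entire proof
of the main theorem. The last two subsections prove the corollaries.

\subsection{Proof of Lemma~\ref{lem:count}}\label{sec:pf-count}
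\begin{proof}
(i) Deleting a set $J$ of rows lowers the rank of $A$ exactly when it
enlarges the kernel, that is, when some $Az\ne0$ vanishes outside $J$. A
smallest such $J$ lowers the rank by exactly one, since each deleted row
lowers it by at most one.

(ii) Suppose that $X$ and $Z$ yield the same observation. An entry where
they differ must be hidden in both if $\kappa=1$, and corrupted in at
least one if $\kappa=2$. So there are at most $\kappa b$ such entries.
Conversely, suppose there are at most $\kappa b$. If $\kappa=1$, hide
them all. If $\kappa=2$, split them into two groups of size at most $b$;
overwrite $X$ with the values of $Z$ on the first group, and $Z$ with the
values of $X$ on the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sec:pf-lower}
\begin{proof}
By Lemma~\ref{lem:count}(i), there is $v\in V$ with $\|v\|_0=m_A$ and
$\|v\|_\Sigma=1$. Write $x\sim\cN(0,\Sigma)$ as $x=w+gv$, where
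$g=v^\top\Sigma^+x\sim\cN(0,1)$. Then $w$ and $g$ are independent,
because they are jointly Gaussian with covariance $\Sigma\Sigma^+v-v=0$.

Let $t>0$. The densities of $\cN(t,1)$ and $\cN(-t,1)$ cross only at $0$,
so their total variation distance is $G(t)$. Take a maximal coupling
$(g^+,g^-)$ of these two laws, independent of $w$. The vectors
$w+g^\pm v$ have laws $\cN(\pm tv,\Sigma)$. They differ in $m_A$ entries
with probability $G(t)$, and otherwise coincide. Hence $N$ independent
copies give data sets $X^+$ and $X^-$ with
\begin{equation}\label{eq:binomial}
\|X^+-X^-\|_0\sim m_A\cdot\operatorname{Binomial}(N,G(t)).
\end{equation}

Given either data set, the adversary draws the other from its conditional
law. On the event $E$ that the two are confusable, it outputs the common
observation from Lemma~\ref{lem:count}(ii), chosen by a fixed rule from
the pair $(X^+,X^-)$. Otherwise it does nothing. Run the estimator with
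the same random seed in both cases. On $E$ it returns the same point,
which is at distance at least $t$ from $tv$ or from $-tv$. So for one of
these two means, the error is at least $t$ with probability at least
$\Pr[E]/2$.

Take $t=\epsilon/4$. By \eqref{eq:G}, the mean of \eqref{eq:binomial} is
at most $m_AN\epsilon/5=\alpha nN/5$. By Markov's inequality, with
probability at least $4/5$ the integer $\|X^+-X^-\|_0$ is at most
$\alpha nN$, and hence at most $b$. Thus $\Pr[E]\ge4/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{sec:pf-upper}
\begin{proof}
Let $P=\cN(\mu,\Sigma)$ and $C=36C_0^2$. By \eqref{eq:vc}, the true data
set $X$ fits $P$ with probability at least $1-\delta$. Assume that it
does. Then $(X,P)$ is a valid pair in Definition~\ref{def:est}. Let
$(Z,Q)$ be any valid pair, and let $\hat\mu$ be the mean of $Q$. Since
$X$ and $Z$ are confusable, Lemma~\ref{lem:count} shows that they differ
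in at most $\kappa b/m_A\le\kappa\epsilon N$ samples. Therefore
\[
|P(S)-Q(S)|\le\beta:=\kappa\epsilon+2\eta
\qquad\text{for every slab }S.
\]

Let $\Delta=\|\hat\mu-\mu\|_\Sigma$, which we may assume is positive, and
put $T(x)=(\hat\mu-\mu)^\top\Sigma^+(x-\mu)/\Delta$. The law of $T$ is
$\cN(0,1)$ under $P$, and $\cN(\Delta,\sigma^2)$ under $Q$ for some
$\sigma>0$. The latter density is below $0.4/\sigma$. So for any $c>0$,
the slab $\{-c<T\le c\}$ gives
\begin{equation}\label{eq:scale}
G(c)-0.8\,c/\sigma\le\beta.
\end{equation}
For $s=\Delta/(1+\sigma)$, the slab $\{T\le s\}$ has mass $\Phi(s)$ under
$P$ and $\Phi((s-\Delta)/\sigma)=\Phi(-s)$ under $Q$. So
\begin{equation}\label{eq:location}
G\bigl(\Delta/(1+\sigma)\bigr)\le\beta.
\end{equation}

Finally, $\eta=\kappa\epsilon/6$ and $\kappa\epsilon\le1/2$ give
$\beta=4\kappa\epsilon/3\le2/3$. With $c=2$, \eqref{eq:scale} yields
$\sigma\le1.6/(0.95-2/3)<6$. Then \eqref{eq:location} and \eqref{eq:G}
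yield $\Delta\le7\cdot1.5\,\beta=14\kappa\epsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:entry}}
\begin{proof}
By Lemma~\ref{lem:count}(i), every coupling $(x,y)$ of $P$ and $Q$
satisfies
\[
\frac{m_A}{n}\Pr[x\ne y]\le\frac1n\sum_j\Pr[x_j\ne y_j]
\le\max_j\Pr[x_j\ne y_j]\le\Pr[x\ne y].
\]
Taking infima proves the first claim. For the two Gaussians it gives
$\dtv(P,Q)\le\epsilon\le2/3$. So \eqref{eq:location} holds with
$\sigma=1$ and $\beta=\epsilon$, and \eqref{eq:G} gives
$\Delta\le3\epsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:break}}
\begin{proof}
Suppose that $\kappa\epsilon<1$. By \eqref{eq:vc}, the true data set fits
$P$ with probability tending to $1$. Then \eqref{eq:scale} and
\eqref{eq:location} hold with $\beta=(1+\kappa\epsilon)/2<1$. Choosing
$c$ with $G(c)>\beta$, we obtain
\[
\Delta\le\Bigl(1+\frac{0.8\,c}{G(c)-\beta}\Bigr)G^{-1}(\beta).
\]

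Suppose that $\kappa\epsilon\ge1$, and fix $t>0$. By \eqref{eq:binomial},
$\|X^+-X^-\|_0/N$ tends in probability to $m_AG(t)<m_A$, while
$\kappa b/N$ tends to $\kappa\epsilon m_A\ge m_A$. Hence $\Pr[E]\to1$ in
Section~\ref{sec:pf-lower}, and the error is at least $t$ with
probability at least $1/2-o(1)$.
\end{proof}

\end{document}
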